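\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\VCB}{\mathcal{VCB}}
\newcommand{\DCB}{\mathcal{DCB}}
\newcommand{\GCB}{\mathcal{GCB}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\Ln}[1]{\|#1\|_{L^2}}
\newcommand{\eqd}{\overset{\mathcal{D}}{=}}

\title{Constrained Denoising, Empirical Bayes, and a Basic Inequality}
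\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a latent variable model, posterior means are less dispersed than the latent
variables they estimate. One remedy is to transport the empirical Bayes
estimates optimally onto an estimate of the latent distribution. Jaffe,
Ignatiadis, and Sen proved that, if the oracle transport potential is smooth
and strongly convex, this denoiser approaches its oracle at the rate
$\alpha_n^{1/2}\vee\beta_n\vee\gamma_n$. Here $\alpha_n$, $\beta_n$, and
$\gamma_n$ are the rates for unconstrained denoising, for deconvolution, and
for the empirical latent distribution. We give a self-contained proof that
consists of two short chains of inequalities. It applies the definition of
strong convexity once, and it needs neither the Legendre transform nor a
stability theorem for transport maps. It also gives the sharper rate
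$\alpha_n\vee\beta_n\vee\gamma_n$ that those authors expected. The argument
extends to general constraints, and we add direct proofs of the companion
theorems on variance constraints.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement and Motivation}

We consider a latent variable $\Theta\in\R^m$ and an observation $Z\in\R^d$
generated by
\begin{equation}\label{eq:model}
  \Theta\sim G,\qquad (Z\mid\Theta=\theta)\sim P_\theta,
\end{equation}
where the family $\{P_\theta\}_\theta$ is known and $G$ is not. Of $n$
independent copies $(\Theta_i,Z_i)$ only $Z_1,\dots,Z_n$ are observed, and an
estimate of each $\Theta_i$ is wanted. Throughout the paper we assume
\begin{equation}\label{eq:2M}
  \E\|\Theta\|^2<\infty.\tag{2M}
\end{equation}

The risk $R(\delta):=\E\|\delta(Z)-\Theta\|^2$ is minimized by the \emph{Bayes
denoiser} $\delta_\B(z):=\E[\Theta\mid Z=z]$, which empirical Bayes (EB)
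methods approximate by a data-driven $\hat\delta_\B$. However,
\begin{equation}\label{eq:shrink}
  \Cov(\Theta)-\Cov(\delta_\B(Z))=\E[\Cov(\Theta\mid Z)]\succeq0,
\end{equation}
so the denoised values understate the spread of the latent variables.
\citet{JIS} correct this by post-processing $\hat\delta_\B$ with optimal
transport (OT), and they prove rates of convergence for the corrected
denoisers. Their central convergence result, Theorem~4.5, treats the case in
which the whole distribution $G$ is to be matched. Our purpose is to give a
simple proof of that theorem.

\subsection{Three Constrained Denoising Problems}

Each of the three problems of \citet{JIS} minimizes $R(\delta)$ over measurable
$\delta:\R^d\to\R^m$. The \emph{variance-constrained},
\emph{distribution-constrained}, and \emph{general-constrained} problems
require, respectively,
\begin{gather}
  \E[\delta(Z)]=\E[\Theta]\quad\text{and}\quad\Cov(\delta(Z))=\Cov(\Theta),
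  \tag{$\VCB$}\label{eq:VCB}\\
  \delta(Z)\eqd\Theta,\tag{$\DCB$}\label{eq:DCB}\\
  \E[\psi_\ell(\delta(Z))]=\E[\psi_\ell(\Theta)]\quad\text{for }1\le\ell\le k,
  \tag{$\GCB$}\label{eq:GCB}
\end{gather}
where $\psi_1,\dots,\psi_k$ are given functions. A solution $\delta_\ast$
depends on $G$ and is called an \emph{oracle}. An EB approximation
$\hat\delta_\ast$ is judged by
\[
  \|\hat\delta_\ast-\delta_\ast\|_n^2
  :=\frac1n\sum_{i=1}^n\|\hat\delta_\ast(Z_i)-\delta_\ast(Z_i)\|^2 .
\]

\subsection{Summary of Results}

\noindent\textbf{Distribution-Constrained Denoising.}
Our main result is Theorem~\ref{thm:DCB}, which contains
\citet[Theorem~4.5]{JIS} and replaces its term $\alpha_n^{1/2}$ by $\alpha_n$.
The complete proof is Appendix~\ref{app:DCB}; it uses none of our other
results. The idea is as follows. Let $\phi$ be $\lambda$-strongly convex, let
$X$ and $X'$ have the same law, and suppose that $Y$ is at least as close to
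$X$ as to $X'$ in $L^2$. Then $\E\phi(X)=\E\phi(X')$ and
$\E\langle Y,X-X'\rangle\ge0$, so the definition of strong convexity gives the
\emph{basic inequality}
\[
  \frac\lambda2\,\E\|X-X'\|^2\le\E\langle Y-\nabla\phi(X'),\,X-X'\rangle .
\]
The theorem follows from this by the Cauchy--Schwarz, Jensen, and triangle
inequalities.

\medskip
\noindent\textbf{General-Constrained Denoising.}
The same bound gives the rate of \citet[Theorem~C.1]{JIS}, again with
$\alpha_n$ in place of $\alpha_n^{1/2}$ (Corollary~\ref{cor:GCB}). Here we
restate one of their hypotheses in the form that their proof uses; see
Remark~\ref{rem:Rprime}.

\medskip
\noindent\textbf{Variance-Constrained Denoising.}
For completeness we also reprove \citet[Theorems~3.3 and~4.4]{JIS}. The oracle
is identified by completing a square, which shows that its uniqueness requires
no density assumptions (Theorem~\ref{thm:oracle}). Its EB rate follows from an
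eigenvector computation (Theorem~\ref{thm:VCB}).

\subsection{Related Literature}\label{subsec:lit}

Variance-constrained Bayes estimation goes back to \citet{Louis} and
\citet{Ghosh}. The oracle problem~\eqref{eq:DCB} was solved by \citet{GTS},
who also proposed an EB version of it. The formulations and rate assumptions
used below are those of \citet{JIS}.

The proof of \citet[Theorem~4.5]{JIS} adapts stability arguments of
\citet{DGS} and \citet{SS}. It works with the Legendre transform $\phi^\ast$ of
the oracle potential, expands several transport costs, and then bounds the
terms caused by estimating the cost function. Those terms are linear in
$\hat\delta_\B-\delta_\B$, which is the origin of $\alpha_n^{1/2}$.

The closest work to ours is the stability bound of \citet[Theorem~6]{MBNW} and
its two-sample extension by \citet[Theorem~3]{BM}. The latter, applied with the
empirical measures of the $\delta_\B(Z_i)$ and the $\hat\delta_\B(Z_i)$ as
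sources and followed by Jensen's inequality, also yields the rate in
Theorem~\ref{thm:DCB}. The sharper exponent is therefore a consequence of known
results, and our contribution is the proof. The shortest earlier argument that
we know for such a bound is the one-sample argument in \citet[Section~3]{BM}.
It bounds an integrated Bregman divergence of $\phi^\ast$ from below and from
above, and it rests on three results of convex duality: $\nabla\phi^\ast$
inverts $\nabla\phi$, smoothness of $\phi$ makes $\phi^\ast$ strongly convex,
and strong convexity of $\phi$ makes $\phi^\ast$ smooth. We compare the two
couplings on the source side instead. There a single one-sided bound on $\phi$
is enough, and $\phi^\ast$ and all three results drop out. The price is a worse
constant (Section~\ref{sec:discussion}). For recent H\"older-type stability
bounds that assume no regularity of the potential, see \citet{CPP} and
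\citet{Ford}.

The individual steps of our proof have precedents. Gluing to obtain a competing
coupling is used by \citet{MBNW} and \citet{BM}, and the Jensen step by
\citet{DGS}. Integrating a strong convexity inequality so that the potential
cancels is the argument of \citet[Proposition~3.3]{Gigli}, who credits
Ambrosio; see also \citet[Proposition~3.1]{LN}. In those two papers it leads to
a square-root modulus of continuity. Strong convexity of $\phi$ itself
underlies the exact matching result of \citet[Proposition~2]{SS}. Finally,
playing quadratic growth against a linear error term is standard in least
squares theory \citep{vdG}, from which we borrow the name of the inequality,
and in perturbation analysis \citep{BS}.

\section{Preliminaries on Optimal Transport}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm
of a matrix, and $\Ln{X}:=(\E\|X\|^2)^{1/2}$. Let $\mathcal P_2(\R^m)$ be the
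set of probability measures with finite second moment. For $\nu,\nu'$ in this
set, $\Gamma(\nu;\nu')$ is the set of their couplings, and
\[
  W_2^2(\nu,\nu'):=\min_{\rho\in\Gamma(\nu;\nu')}\int\|x-y\|^2\diff\rho(x,y).
\]
We use only two facts about $W_2$: the minimum is attained, and the triangle
inequality holds \citep[Chapters~4 and~6]{Villani}. We also use \emph{gluing}.
Given a random vector $Y$ and a pair $(U,V)$ with $V\eqd Y$, one obtains $U'$
with $(U',Y)\eqd(U,V)$ by sampling from the conditional law of $U$ given $V=y$,
at $y=Y$.

A differentiable $\phi:\R^m\to\R$ with gradient $T:=\nabla\phi$ is
\emph{$\lambda$-strongly convex} and \emph{$L$-smooth}, for $\lambda,L>0$, if
for all $x,x'$ we have, respectively,
\begin{gather}
  \phi(x)\ge\phi(x')+\langle T(x'),x-x'\rangle+\tfrac\lambda2\|x-x'\|^2,
  \label{eq:sc}\\
  \|T(x)-T(x')\|\le L\|x-x'\|.\label{eq:lip}
\end{gather}
In this case we put $\kappa:=1+2L/\lambda$.

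For positive definite matrices $M$ and $A$, let
$\bt_M^A:=M^{-1/2}(M^{1/2}AM^{1/2})^{1/2}M^{-1/2}$. This matrix is symmetric
and positive definite, and multiplying out shows that $\bt_M^AM\bt_M^A=A$.

\section{Oracle Constrained Bayes Denoising}\label{sec:oracle}

This section describes the oracles that the EB procedures are meant to
approximate. Its one proof is in Appendix~\ref{app:oracle}.

\subsection{Variance-Constrained Denoising}

Put $\mu:=\E[\Theta]$, $A:=\Cov(\Theta)$, and $M:=\Cov(\delta_\B(Z))$, and
assume
\begin{equation}\label{eq:PD}
  M\text{ is positive definite.}\tag{PD}
\end{equation}
Then $A$ is positive definite by~\eqref{eq:shrink}, so $\bt:=\bt_M^A$ is
defined.

\begin{theorem}\label{thm:oracle}
Under \eqref{eq:2M} and \eqref{eq:PD}, the denoiser
$\delta_\VCB(z):=\bt(\delta_\B(z)-\mu)+\mu$ is the almost surely unique
solution of~\eqref{eq:VCB}, and
$R(\delta_\VCB)=R(\delta_\B)+W_2^2(\mathcal N(0,M),\mathcal N(0,A))$.
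\end{theorem}

In \citet[Theorem~3.3]{JIS} uniqueness is asserted when $Z$ and $\delta_\B(Z)$
have Lebesgue densities. The statement above also covers discrete likelihoods
such as the Poisson.

\subsection{Distribution- and General-Constrained Denoising}

For problem~\eqref{eq:DCB} we need one assumption on the oracle:
\begin{equation}\label{eq:R}
  \delta_\DCB=\nabla\phi\circ\delta_\B\text{ solves \eqref{eq:DCB}, with }
  \phi\text{ satisfying \eqref{eq:sc} and \eqref{eq:lip}.}\tag{R}
\end{equation}
This is condition (R) of \citet{JIS}. They assume in addition that $Z$ and
$\delta_\B(Z)$ have Lebesgue densities, which together with \eqref{eq:2M}
guarantees that the solution is unique and equals $\nabla\phi\circ\delta_\B$
for some convex $\phi$ \citep[Theorem~2.4]{GTS}. Once \eqref{eq:R} is assumed,
we need neither the densities nor that theorem.

The corresponding assumption for problem~\eqref{eq:GCB} is
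\begin{equation}\label{eq:Rp}
  \delta_\GCB=\nabla\phi\circ\delta_\B\text{ solves \eqref{eq:GCB}, with }
  \phi\text{ satisfying \eqref{eq:sc} and \eqref{eq:lip},}\tag{R$'$}
\end{equation}
and we write $H$ for the law of $\delta_\GCB(Z)$.

\begin{remark}[The form of \eqref{eq:Rp}]\label{rem:Rprime}
As printed in \citet{JIS}, this condition has the posterior mean under the
prior $H$ in place of $\delta_\B$. However, their transport cost is
$\|y-\delta_\B(z)\|^2$, and their proof of the rate repeats the argument for
\eqref{eq:DCB}, which requires $\delta_\B$. We therefore read the condition as
\eqref{eq:Rp}, and we make no claim under the printed version. This point does
not affect Theorem~\ref{thm:DCB}.
\end{remark}

\section{Empirical Constrained Bayes Denoising}\label{sec:emp}

Now $G$ is unknown. Every procedure below starts from an unconstrained EB
denoiser that satisfies, for some $\alpha_n\to0$,
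\begin{equation}\label{eq:EBQ}
  \|\hat\delta_\B-\delta_\B\|_n^2=\OP(\alpha_n).\tag{EBQ}
\end{equation}
We abbreviate
\[
  x_i:=\delta_\B(Z_i),\qquad \hat x_i:=\hat\delta_\B(Z_i),\qquad
  e_n:=\|\hat\delta_\B-\delta_\B\|_n,
\]
and we let $\hat\nu_n$ be the empirical measure of $\hat x_1,\dots,\hat x_n$.
The proofs for this section are in Appendix~\ref{app:emp}.

\subsection{Variance-Constrained Denoising}\label{subsec:VCB}

Let $\hat M$ be the covariance matrix of $\hat\nu_n$. Given an estimate
$\hat\mu$ of $\mu$ and a positive semi-definite estimate $\hat A$ of $A$,
Algorithm~1 of \citet{JIS} returns
\[
  \hat\delta_\VCB(z):=\hat\bt(\hat\delta_\B(z)-\hat\mu)+\hat\mu,
  \qquad\hat\bt:=\bt_{\hat M}^{\hat A}.
\]
The moment assumptions are
\begin{gather}
  \E\|\Theta\|^4<\infty,\tag{4M}\label{eq:4M}\\
  \|\hat\mu-\mu\|^2+\|\hat A-A\|^2=\OP(n^{-1}).\tag{ME}\label{eq:ME}
\end{gather}

\begin{theorem}[{\citealp[Theorem~4.4]{JIS}}]\label{thm:VCB}
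Under \eqref{eq:PD}, \eqref{eq:4M}, \eqref{eq:ME}, and \eqref{eq:EBQ}, we have
$\|\hat\delta_\VCB-\delta_\VCB\|_n^2=\OP(\alpha_n\vee n^{-1})$.
\end{theorem}

Condition \eqref{eq:PD} is implicit in the original statement, since it is
needed to define $\delta_\VCB$.

\subsection{Distribution-Constrained Denoising}\label{subsec:DCB}

Given an estimate $\hat G_n$ of $G$, Algorithm~2 of \citet{JIS} computes an
optimal coupling and returns its conditional mean:
\begin{equation}\label{eq:alg}
  \hat\rho\in\operatorname*{arg\,min}_{\rho\in\Gamma(\hat\nu_n;\hat G_n)}
  \int\|x-y\|^2\diff\rho(x,y),\qquad
  \hat\delta_\DCB(Z_i):=\int y\diff\hat\rho(y\mid\hat x_i).
\end{equation}
Any minimizer may be used. Let $\bar G_n$ be the empirical measure of
$\Theta_1,\dots,\Theta_n$, and assume that
\begin{gather}
  W_2^2(\hat G_n,G)=\OP(\beta_n),\tag{D}\label{eq:D}\\
  W_2^2(\bar G_n,G)=\OP(\gamma_n),\tag{EW}\label{eq:EW}
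\end{gather}
for some $\beta_n,\gamma_n\to0$. Lastly, let $\tilde G_n$ be the empirical
measure of $\delta_\DCB(Z_1),\dots,\delta_\DCB(Z_n)$.

\begin{theorem}\label{thm:DCB}
Under \eqref{eq:R}, every data set with $\hat G_n\in\mathcal P_2(\R^m)$
satisfies
\begin{equation}\label{eq:det}
  \|\hat\delta_\DCB-\delta_\DCB\|_n
  \le\kappa\,W_2(\hat G_n,\tilde G_n)
  +(\kappa+1)L\,\|\hat\delta_\B-\delta_\B\|_n .
\end{equation}
Consequently, under \eqref{eq:2M}, \eqref{eq:R}, \eqref{eq:D}, \eqref{eq:EW},
and \eqref{eq:EBQ},
\begin{equation}\label{eq:rate}
  \frac1n\sum_{i=1}^n\|\hat\delta_\DCB(Z_i)-\delta_\DCB(Z_i)\|^2
  =\OP(\alpha_n\vee\beta_n\vee\gamma_n)\qquad\text{as }n\to\infty.
\end{equation}
\end{theorem}

All of these hypotheses are in force in \citet[Theorem~4.5]{JIS}, and
$\alpha_n\le\alpha_n^{1/2}$ for large $n$, so that theorem follows. The rate
\eqref{eq:rate} is the one anticipated in the discussion after its statement.
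Since \eqref{eq:det} is deterministic, $\hat\delta_\B$ and $\hat G_n$ may depend
on the data in any way.

\begin{remark}[Where regularity is used]
The proof applies \eqref{eq:sc} and \eqref{eq:lip} only at the $2n$ points
$x_i,\hat x_i$. It is enough that they hold on a set containing those points,
wherever $\hat G_n$ is supported.
\end{remark}

\subsection{General-Constrained Denoising}\label{subsec:GCB}

Fix a set $K\subseteq\R^m$ and estimates $\hat I_\ell$ of
$\E[\psi_\ell(\Theta)]$. The denoiser $\hat\delta_\GCB$ is defined as in
\eqref{eq:alg}, except that the second marginal of $\rho$ is no longer
prescribed. It need only be concentrated on $K$ and give each $\psi_\ell$ the
integral $\hat I_\ell$. Let $\hat H_n$ be the second marginal of the chosen
minimizer, and let $\bar H_n$ be the empirical measure of the
$\delta_\GCB(Z_i)$. As in \citet[Appendix~C]{JIS}, assume
\begin{gather}
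  W_2^2(\hat H_n,H)=\OP(\beta_n'),\tag{D$'$}\label{eq:Dp}\\
  W_2^2(\bar H_n,H)=\OP(\gamma_n').\tag{EW$'$}\label{eq:EWp}
\end{gather}

\begin{corollary}\label{cor:GCB}
Under \eqref{eq:2M}, \eqref{eq:Rp}, \eqref{eq:Dp}, \eqref{eq:EWp}, and
\eqref{eq:EBQ}, we have
$\|\hat\delta_\GCB-\delta_\GCB\|_n^2=\OP(\alpha_n\vee\beta_n'\vee\gamma_n')$.
\end{corollary}

The further hypotheses of \citet[Theorem~C.1]{JIS} serve to show that the
minimizers are well defined and that $\hat H_n\to H$. They play no role in the
rate once \eqref{eq:Rp} and \eqref{eq:Dp} are assumed.

\section{Discussion}\label{sec:discussion}

The coefficient of $W_2(\hat G_n,\tilde G_n)$ in \eqref{eq:det} is
$1+2L/\lambda$, whereas the duality arguments of \citet{MBNW} and \citet{BM}
give $\sqrt{L/\lambda}$. This has no effect on the rate, but their bound is the
better one for a badly conditioned potential. We have kept the regularity
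assumption \eqref{eq:R} and the assumed rate \eqref{eq:Dp}, and verifying them
in a given model is a separate problem. We have also not revisited the
existence and uniqueness of the oracle for \eqref{eq:GCB}
\citep[Theorem~3.15]{JIS}.

\appendix

\section{Proofs from Section~\ref{sec:oracle}}\label{app:oracle}

The identity below is a form of the classical trace bound of \citet{DL} and
\citet{OlP}.

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $X$ and $Y$ be any centered random vectors with covariances $M$ and $A$,
and put $c:=\tr A+\tr M-2\tr(\bt M)$. Since $\bt^{-1}A=M\bt$, we have
$\E\|\bt^{-1/2}(Y-\bt X)\|^2=2\tr(\bt M)-2\E\langle X,Y\rangle$, and therefore
\[
  \E\|Y-X\|^2=c+\E\|\bt^{-1/2}(Y-\bt X)\|^2 .
\]
Also $\bt X$ has covariance $A$. So for a given $X$ the least value of
$\E\|Y-X\|^2$ is $c$, and it is attained exactly when $Y=\bt X$ almost surely.
Taking $X$ Gaussian shows that $c=W_2^2(\mathcal N(0,M),\mathcal N(0,A))$.

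Now take $X=\delta_\B(Z)-\mu$ and $Y=\delta(Z)-\mu$ with $\delta$ feasible.
Because $\Theta-\delta_\B(Z)$ is orthogonal to every square-integrable function
of $Z$, we have $R(\delta)=R(\delta_\B)+\E\|Y-X\|^2$, and the theorem follows.
\end{proof}

\section{Proofs from Section~\ref{sec:emp}}\label{app:emp}

\subsection{Proofs from Subsection~\ref{subsec:VCB}}

We keep the outline of \citet{JIS}. They use an eigenvector to bound
$\|\hat\bt\|$. A variant of that step bounds $\|\hat\bt-\bt\|$, so there is no
need to differentiate the map $(M,A)\mapsto\bt_M^A$.

\begin{proof}[Proof of Theorem~\ref{thm:VCB}]
Put $r_n:=(\alpha_n\vee n^{-1})^{1/2}$, and let $\bar M$ be the empirical
covariance of $x_1,\dots,x_n$. Since $\E\|x_1\|^4\le\E\|\Theta\|^4$, Chebyshev's
inequality gives $\bar M=M+\OP(n^{-1/2})$. In any unit direction, the empirical
standard deviations of the $\hat x_i$ and of the $x_i$ differ by at most $e_n$,
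so $\|\hat M-\bar M\|\le e_n(2\|\bar M\|^{1/2}+e_n)$. Hence both $\hat A$ and
$\bt\hat M\bt$ equal $A+\OP(r_n)$. In particular $\hat A$ and $\hat M$ are
positive definite with probability tending to one, and we work on that event.

Let $v$ be an eigenvector of the positive definite matrix
$S:=\bt^{-1/2}\hat\bt\,\bt^{-1/2}$ with eigenvalue $s>0$, and put
$u:=\bt^{-1/2}v$. Then $\hat\bt u=s\bt u$, so $\hat\bt\hat M\hat\bt=\hat A$
gives $u^\top\hat Au=s^2u^\top\bt\hat M\bt u$. Thus
\[
  |s-1|\le|s^2-1|
  \le\frac{\|\hat A-\bt\hat M\bt\|}{\lambda_{\min}(\bt\hat M\bt)}=\OP(r_n),
\]
and $\|\hat\bt-\bt\|\le\|\bt\|\,\|S-I_m\|=\OP(r_n)$. Finally,
\[
  \hat\delta_\VCB-\delta_\VCB=(\hat\bt-\bt)(\delta_\B-\mu)
  +\hat\bt(\hat\delta_\B-\delta_\B)+(I_m-\hat\bt)(\hat\mu-\mu).
\]
Since $\|\delta_\B-\mu\|_n=\OP(1)$, each term is $\OP(r_n)$ in $\|\cdot\|_n$.
\end{proof}

\subsection{Proofs from Subsection~\ref{subsec:DCB}}\label{app:DCB}

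We first record the consequence of the basic inequality that we need.

\begin{lemma}\label{lem:basic}
Let $\phi$ and $T=\nabla\phi$ satisfy \eqref{eq:sc} and \eqref{eq:lip}, and let
$X,X',Y$ be square-integrable random vectors. Suppose that $X$ and $X'$ have
the same finitely supported law and that $\Ln{Y-X}\le\Ln{Y-X'}$. Then
\[
  \Ln{Y-T(X)}\le\kappa\,\Ln{Y-T(X')}.
\]
\end{lemma}

\begin{proof}
Since $\E\|X\|^2=\E\|X'\|^2$, the assumed inequality says that
$\E\langle Y,X-X'\rangle\ge0$. Evaluate \eqref{eq:sc} at $(X,X')$ and take
expectations. The terms $\E\phi(X)$ and $\E\phi(X')$ cancel, and we obtain
\[
  \frac\lambda2\Ln{X-X'}^2
  \le-\E\langle T(X'),X-X'\rangle
  \le\E\langle Y-T(X'),X-X'\rangle .
\]
By Cauchy--Schwarz, $\Ln{X-X'}\le\frac2\lambda\Ln{Y-T(X')}$. The claim follows,
because \eqref{eq:lip} gives $\Ln{Y-T(X)}\le\Ln{Y-T(X')}+L\Ln{X-X'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:DCB}]
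Fix the data, so that expectations refer only to the auxiliary variables $I$,
$J$, and $Y$ introduced next. Put $T:=\nabla\phi$ and
$w_n:=W_2(\hat G_n,\tilde G_n)$, and recall that $\delta_\DCB(Z_i)=T(x_i)$.

Draw $I$ uniformly from $\{1,\dots,n\}$, and then draw $Y$ from
$\hat\rho(\,\cdot\mid\hat x_I)$. Thus $(\hat x_I,Y)\sim\hat\rho$ and
$\hat\delta_\DCB(Z_i)=\E[Y\mid I=i]$. An optimal coupling of $\tilde G_n$ and
$\hat G_n$ can be generated from a uniform index in the same way. Gluing that
index to $Y$ gives a uniform index $J$ with
\[
  \Ln{Y-T(x_J)}=w_n .
\]
The pair $(\hat x_J,Y)$ is also a coupling of $\hat\nu_n$ and $\hat G_n$. Since
$\hat\rho$ is optimal, Lemma~\ref{lem:basic} applies with $X=\hat x_I$ and
$X'=\hat x_J$. Moreover, \eqref{eq:lip} gives
$\Ln{T(\hat x_I)-T(x_I)}\le Le_n$, and likewise for $J$. Therefore
\begin{align*}
  \|\hat\delta_\DCB-\delta_\DCB\|_n
  &\le\Ln{Y-T(x_I)} &&\text{(Jensen's inequality)}\\
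  &\le\Ln{Y-T(\hat x_I)}+Le_n &&\text{(triangle inequality)}\\
  &\le\kappa\,\Ln{Y-T(\hat x_J)}+Le_n &&\text{(Lemma~\ref{lem:basic})}\\
  &\le\kappa\,(w_n+Le_n)+Le_n &&\text{(triangle inequality),}
\end{align*}
which is \eqref{eq:det}.

Now let the data be random. By \eqref{eq:2M} and \eqref{eq:D}, we have
$\hat G_n\in\mathcal P_2(\R^m)$ with probability tending to one. The variables
$\delta_\DCB(Z_i)$ are independent with law $G$, so $\tilde G_n$ has the same
distribution as $\bar G_n$. Hence
\[
  w_n\le W_2(\hat G_n,G)+W_2(G,\tilde G_n)
  =\OP\big(\beta_n^{1/2}\vee\gamma_n^{1/2}\big),
\]
while $e_n=\OP(\alpha_n^{1/2})$. Squaring \eqref{eq:det} gives \eqref{eq:rate}.
\end{proof}

\subsection{Proofs from Subsection~\ref{subsec:GCB}}

\begin{proof}[Proof of Corollary~\ref{cor:GCB}]
The constraints that define $\hat\delta_\GCB$ involve $\rho$ only through its
marginals. Hence the minimizer is an optimal coupling of $\hat\nu_n$ and
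$\hat H_n$, and $\hat\delta_\GCB$ is given by \eqref{eq:alg} with $\hat H_n$ in
place of $\hat G_n$. The proof of \eqref{eq:det} used nothing about the oracle
except its form $\nabla\phi\circ\delta_\B$ with \eqref{eq:sc} and
\eqref{eq:lip}. Thus
\[
  \|\hat\delta_\GCB-\delta_\GCB\|_n
  \le\kappa\big(W_2(\hat H_n,H)+W_2(H,\bar H_n)\big)+(\kappa+1)Le_n,
\]
and the claim follows from \eqref{eq:Dp}, \eqref{eq:EWp}, and \eqref{eq:EBQ}.
\end{proof}

\end{document}
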